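# Score Matching Can Fall Far Short of Maximum Likelihood in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

With the likelihood weighting, the score matching loss of a diffusion model upper bounds its negative log-likelihood, so minimizing this loss is commonly treated as approximate maximum likelihood training. We show that the approximation can fail almost completely, even with unlimited data and exact optimization. We construct a distribution on $[-1,1]^D$ and consider all bounded denoisers with Lipschitz constant of order $\log D$. One of them defines a reverse SDE whose KL error is at most $1/D$. The one selected by score matching has error $\Omega(D/\log^2 D)$, whatever the weighting. Every strictly convex, rotation-invariant objective fails in the same way. We also show that when denoisers need not be bounded, exact maximum likelihood fits every distribution on the cube with an error per dimension that is exponentially small in the Lipschitz constant $L$, while the error of score matching can be $\Omega(1/L)$. No computational hardness assumption is used.

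## 1 Introduction

Score-based diffusion models [2, 3] generate data by solving a reverse-time stochastic differential equation (SDE) whose drift is learned by score matching. Song, Durkan, Murray and Ermon [1] proved that, for one weighting of the noise levels, the score matching loss and a term involving only the prior together upper bound the KL divergence from the data to the model. This result and its concurrent variants [4, 5] are the standard justification for training diffusion models as likelihood-based models.

The bound is an equality when the model is the exact score of a diffusion that ends at the prior [1, Theorem 2]. For other models it can be loose, and recent work has measured and narrowed the gap [6, 7]. A loose bound may still have a good minimizer, however. What matters for training is how the minimizer of the bound compares with the model of highest likelihood in the same class.

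We make this comparison for Lipschitz models, the regularity class in which the bound of [1] is proved. Our data consist of products of three random phases, chosen according to a sparse parity-check matrix. A small explicit denoiser generates these data almost perfectly. It uses spare coordinates as a random seed, writes the data from the seed, and then erases the seed. The score matching minimizer almost never produces a sample near the data, even when its Lipschitz constant may be as large as a constant times $\sqrt D/\log D$.

The cause is the convexity of the objective. A strictly convex objective has a minimizer that inherits every symmetry of the problem, and we prove that a bounded Lipschitz model with these symmetries cannot generate our data. Consequently, neither a new weighting nor any other convex, rotation-invariant bound can recover the lost likelihood. We complement the example with a result for arbitrary data: the worst-case error per dimension of exact maximum likelihood decays exponentially in the Lipschitz constant.

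## 2 Diffusion models with Lipschitz denoisers

### 2.1 Generating samples with a denoiser

Let $p$ be a distribution on $[-1,1]^D$. We use the variance exploding SDE $\mathrm dx=\mathrm dw$, whose marginals are $p_t=p*\mathcal N(0,tI)$, and the prior $\pi=\mathcal N(0,TI)$. As in [1, Appendix B], time is restricted to $[\epsilon,T]$, and we take $\epsilon<1\le T$.

We write a score model as $s(x,t)=(h(x,t)-x)/t$ and call $h$ its *denoiser*. The distribution $p_h^{\rm SDE}$ is the law at time $\epsilon$ of the reverse-time SDE
$$\mathrm d\hat x=-s(\hat x,t)\,\mathrm dt+\mathrm d\bar w,\qquad \hat x(T)\sim\pi. \tag{1}$$
Its excess negative log-likelihood is
$$\mathcal E(h):=D_{\rm KL}(p_\epsilon\,\|\,p_h^{\rm SDE}).$$

We consider two classes of models.

- $\mathcal F_L$ contains all Borel denoisers that are $L$-Lipschitz in $x$ and have $\sup_t|h(0,t)|<\infty$.
- $\mathcal B_L$ contains those members of $\mathcal F_L$ with $|h|\le\sqrt D$ everywhere. It includes the members whose outputs are clipped to the data range $[-1,1]^D$.

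Here $|\cdot|$ is the Euclidean norm. Exact maximum likelihood training minimizes $\mathcal E$ over the class.

### 2.2 Training the denoiser by score matching

For a positive continuous weighting $\lambda$, the score matching loss is
$$\mathcal J_{\rm SM}(h;\lambda):=\frac12\int_\epsilon^T\lambda(t)\,\mathbb E_{p_t}\big[|\nabla\log p_t(x)-s(x,t)|^2\big]\,\mathrm dt .$$
For our SDE the likelihood weighting is $\lambda\equiv1$, and the bound of [1] reads
$$\mathcal E(h)\le \mathcal J_{\rm SM}(h;1)+D_{\rm KL}(p_T\,\|\,\pi). \tag{2}$$

Given a group $G$ of rotations, we call $h$ *$G$-equivariant* if $h(gx,t)=g\,h(x,t)$ for all $g\in G$.

**Proposition 1.** *There is a denoiser $h_L^\star\in\mathcal B_L$ that minimizes $\mathcal J_{\rm SM}(\cdot\,;\lambda)$ over $\mathcal F_L$, and hence over $\mathcal B_L$, for every weighting $\lambda$. Any other minimizer agrees with it for almost every $t$. If $p$ is $G$-invariant, then $h_L^\star$ is $G$-equivariant.*

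Thus "the model trained by score matching" is well defined. Our goal is to compare $\mathcal E(h^\star_L)$ with $\inf\mathcal E$. Full proofs of all statements are in Appendix A.

## 3 A distribution of random phases

Let $k=6\lfloor D/15\rfloor$. We identify $\mathbb R^D$ with $\mathbb C^k\times\mathbb R^n$, where $n=D-2k\ge k/2$. Gallager [16, Chapter 2] proved that for every sufficiently large multiple $k$ of 6 there is a matrix $H\in\{0,1\}^{(k/2)\times k}$, with three ones per column and six per row, such that
$$\text{every nonzero }\xi\in\mathbb F_2^k\text{ with }H\xi=0\text{ has at least }k/50\text{ nonzero entries.} \tag{3}$$
Fix such a matrix. Let $\theta$ be uniform on $[0,1]^{k/2}$, and set
$$g(\theta):=\big(e^{2\pi i(H^{\mathsf T}\theta)_j}\big)_{j\le k},\qquad X:=(\kappa\,g(\theta),\,0)\in\mathbb C^k\times\mathbb R^n .$$
Here $\kappa\in(0,1)$ is a universal constant, fixed in the proof of Theorem 2. We call the law of $X$ the *phase distribution*. Each of its complex coordinates is $\kappa$ times a product of three independent uniform phases.

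The torus $\mathbb T=\{\omega\in\mathbb C^k:|\omega_j|=1\text{ for all }j\}$ acts on $\mathbb R^D$ by rotating the complex coordinates. The phase distribution is invariant under the finite subgroup
$$G:=\{g(\theta):\theta\in k^{-1}\mathbb Z^{k/2}\}.$$
It is far from being invariant under $\mathbb T$, since its support has dimension at most $k/2$.

## 4 Bounding the error of score matching from below

### 4.1 Bounding the KL divergence of equivariant models

Our main theorem applies to every bounded model with the symmetry $G$, however it was trained.

**Theorem 1.** *There are universal constants $c,\epsilon_0>0$ with the following property. Let $p$ be the phase distribution, and suppose that $\epsilon\le\epsilon_0$, $T\le e^D$ and $1\le L\le c\,\epsilon\sqrt D$. There is a set $A$ with $p_\epsilon(A)\ge1-e^{-D/3}$ such that every $G$-equivariant $h\in\mathcal B_L$ satisfies*
$$p_h^{\rm SDE}(A)\le e^{-c\epsilon D/L}\qquad\text{and}\qquad \mathcal E(h)\ge \frac{c\,\epsilon D}{L}.$$

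*Sketch of proof.* By (3), a $G$-invariant function on an orbit of $\mathbb T$ has no low frequencies other than the constant one. This gives a spectral gap of order $\epsilon D$. The drift of the model is therefore close to its average over $\mathbb T$, except on a fraction $e^{-\Omega(\epsilon D/L)}$ of each orbit. We replace the drift by its average on this exceptional set. The same spectral gap then shows that the noise keeps the modified process spread over each orbit. Hence the modified process rarely visits the exceptional set, and is close in law to the original one. A neighborhood of the data occupies an exponentially small fraction of each orbit, so both processes miss it. ∎

Proposition 1 turns this into a statement about training.

**Corollary 1.** *Under the conditions of Theorem 1, the model trained by score matching over $\mathcal F_L$ or $\mathcal B_L$, with any weighting, has $\mathcal E(h^\star_L)\ge c\epsilon D/L$. Moreover, the right side of (2) is at least $c\epsilon D/L$ for every $h\in\mathcal F_L$.*

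The first assertion concerns the true likelihood of the trained model. Evaluating that model with a tighter bound would not remove the error.

### 4.2 Extending the bound to all convex objectives

Consider a general objective $\mathcal U(h;p)\in\mathbb R\cup\{\infty\}$. We call it *rotation-invariant* if its value is unchanged when the same rotation is applied to the data and to the denoiser. We do not require it to be computable from samples.

**Corollary 2.** *Assume the conditions of Theorem 1. Let $\mathcal U$ be rotation-invariant and convex in $h\in\mathcal B_L$. For every $h\in\mathcal B_L$ there is $h'\in\mathcal B_L$ with*
$$\mathcal U(h';p)\le\mathcal U(h;p)\qquad\text{and}\qquad\mathcal E(h')\ge c\epsilon D/L .$$
*In particular, if $\mathcal U$ has a unique minimizer, its error is at least $c\epsilon D/L$. If $\mathcal U$ is an upper bound on $\mathcal E$, then $\mathcal U\ge c\epsilon D/L$ on all of $\mathcal B_L$.*

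This covers the reweighted bounds of [6] at a fixed Lipschitz constant, and the squared norm of the gradient component of the score error [7]. It also covers squared errors in the derivatives of the score, as used in higher-order score matching [8]. Any convex, rotation-invariant regularizer may be added.

### 4.3 Related work

Ref. [4] identifies the variational gap in (2). Ref. [7] shows that divergence-free errors can increase the loss without changing the model distribution. Ref. [6] shows that (2) is tight in the worst case and improves it for regular models. These results describe the gap at a given model. Ours compare the minimizers of the two sides of (2).

The closest earlier work is by Montanari and Vu [9]. Assuming a conjectured information-computation gap, they exhibit an easily sampled distribution for which nearly optimal polynomial-time denoisers can generate very poor samples. Ref. [10] gives a statistical physics account of related failures, and [11] proves cryptographic hardness of score estimation. Theorem 1 is unconditional and puts no limit on the cost of evaluating the denoiser. In addition, our successful sampler is itself a diffusion model in the class being trained.

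On the statistical side, [12] separates the sample complexities of learning a distribution and learning its score. Ref. [13] proves that diffusion score matching is asymptotically efficient in regular parametric families. There each candidate model is an exact score, which is the favorable case for (2).

Concentration inequalities limit all Lipschitz generative models [14]. Such limits apply equally to the maximum likelihood model, so they cannot separate two training methods. Ref. [15] proves universal approximation by bi-Lipschitz flows whose constants depend on the accuracy.

Several of our tools are classical. Obtaining limited independence from the distance of a dual code is standard in derandomization [17]. Averaging a convex problem over a group to prove a lower bound is the method of Minsky and Papert [18]. Lemma 1(b) is the argument of Aida and Stroock [19], and differentiating a $\chi^2$ divergence along a diffusion sampler appears in [20].

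## 5 Improving the likelihood beyond score matching

### 5.1 Breaking the symmetry

The error in Theorem 1 is not forced by the model class.

**Theorem 2.** *There are universal constants $c,\epsilon_0>0$ with the following property. Let $p$ be the phase distribution, $\epsilon\le\epsilon_0$ and $D\ge1/\epsilon$. There is an explicit $h\in\mathcal B_{1/\epsilon}$ with*
$$\mathcal E(h)\le De^{-c/\epsilon}.$$

*Sketch of proof.* The last $n$ coordinates hold Gaussian noise, which determines a uniform $\theta$. The model moves the first $k$ coordinates toward a multiple of $g(\theta)$, with a correction that accounts for the diffusion of the seed. It then contracts the seed until it is almost forgotten, and lets fresh noise replace it. ∎

One evaluation of this denoiser takes $O(D)$ scalar operations, counting elementary functions and the Gaussian distribution function as single operations.

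### 5.2 Fitting arbitrary distributions

If the denoiser may take large values, an exponentially small error is possible for all data.

**Theorem 3.** *Let $L\ge2$. For every $p$ on $[-1,1]^D$,*
$$\inf_{h\in\mathcal F_L}\mathcal E(h)\le\frac{2D}{\epsilon}\Big(\frac\epsilon T\Big)^{(2L-1)/8}.$$
*If $p$ is uniform on the two points $\pm(1,\dots,1)$, then*
$$\inf_{h\in\mathcal F_L}\mathcal E(h)\ge\frac{D}{16\epsilon}\Big(\frac\epsilon T\Big)^{2L-1}-\log2 .$$

*Sketch of proof.* The model first expands space until its own noise is negligible. It then follows almost all of an optimal transport path to the smoothed data, and finally contracts space again. The lower bound is a concentration argument of the kind used in [14]. ∎

### 5.3 Comparing the two training methods

Table 1 combines Corollary 1 with Theorems 2 and 3. In its first two rows, Corollary 2 extends the separation to the unique minimizer of any convex, rotation-invariant objective.

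**Table 1.** KL error in nats on the phase distribution, for large $D$. Here $c,C$ denote universal constants, and $T\in[1,e^D]$ is arbitrary unless specified.

| Class | Parameters | Best in class | Score matching |
|---|---|---|---|
| $\mathcal B_L$ | $L=1/\epsilon=C\log D$ | $\le 1/D$ | $\ge cD/\log^2D$ |
| $\mathcal B_L$ | $L=1/\epsilon\ge C$, $D\ge CL^4$ | $\le De^{-cL}$ | $\ge cD/L^2$ |
| $\mathcal F_L$ | $\epsilon=\epsilon_0$, $2\le L\le c\sqrt D$ | $\le CDe^{-cL}$ | $\ge cD/L$ |
| $\mathcal F_2$ | $\epsilon=\epsilon_0$, $T=D^6$ | $\le C/D$ | $\ge cD$ |

In the first and last rows, the total variation distance to $p_\epsilon$ tends to zero for the models of Theorems 2 and 3. It tends to one for the model trained by score matching.

## 6 Conclusion

A class of diffusion models can contain an almost perfect sampler while the minimizer of the likelihood bound is almost singular to the data. Over bounded Lipschitz denoisers, the same obstruction applies to every convex, rotation-invariant objective. An upper bound whose minimum tracks the best likelihood in this class must give up convexity or invariance. Joint training of the forward SDE, proposed in [1], gives up convexity and is therefore not excluded by our results.

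**Limitations.** We study population objectives and exact minimizers. A finite network trained by stochastic gradients need not be equivariant, so only the second assertion of Corollary 1 applies to it directly. Theorems 2 and 3 construct good models but do not give an algorithm for learning them. The data are synthetic, the constants are far from practical, and we do not claim that the exponents in Theorem 1 are optimal. All results concern the reverse SDE, and we prove nothing about the probability flow ODE.

## A Proofs

**Notations.** We write $\gamma$ for the standard Gaussian distribution and its density, and $C$ for universal constants that may change between occurrences. Put $\ell=\frac12\log(T/\epsilon)$, $t=Te^{-2r}$ and $z_r=\hat x(t)/\sqrt t$. Then (1) becomes
$$\mathrm dz=(b(z,r)-z)\,\mathrm dr+\sqrt2\,\mathrm dW,\qquad z_0\sim\gamma,\qquad 0\le r\le\ell, \tag{4}$$
where $b(z,r)=2h(\sqrt t\,z,t)/\sqrt t$. The denoiser is $L$-Lipschitz exactly when $b$ is $2L$-Lipschitz. The constraint $|h|\le\sqrt D$ becomes $|b|\le2\sqrt{D/t}$.

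Let $\mu$ be the law of $X/\sqrt\epsilon+Z$, with $X\sim p$ and $Z\sim\gamma$ independent. Then $\mathcal E(h)=D_{\rm KL}(\mu\,\|\,\mathrm{Law}(z_\ell))$.

For the phase distribution we write $z=(u,y)\in\mathbb C^k\times\mathbb R^n$ and $a=\kappa/\sqrt\epsilon$. By decreasing $\epsilon_0$ we may assume in Theorems 1 and 2 that $a$ and $D$ exceed any given universal constant. In particular, $k\ge\max(D/3,100)$.

**Standard results.** We use the following facts.

(i) *Girsanov bound* (see [21]). Let $P$ be the path law of (4), with $b$ Lipschitz in $z$ and of linear growth, uniformly in $r$. Let $Q$ be the path law of a process satisfying (4) with an adapted process $\beta_r$ in place of $b$. Then
$$D_{\rm KL}(Q\|P)\le\frac14\,\mathbb E_Q\int_0^\ell|\beta_r-b(z_r,r)|^2\,\mathrm dr .$$
No Novikov condition is needed for this inequality.

(ii) *Gaussian concentration* [22]. A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x\ge0$ with probability at most $e^{-x^2/(2K^2)}$. The same holds on Wiener space with the Cameron–Martin norm.

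(iii) *Caffarelli's theorem* ([23], in the form stated in [24]). Let $\nu=e^{-V}$ be a smooth density with finite second moment and $\nabla^2V\preceq I$. The optimal transport map from $\nu$ to $\gamma$ is a 1-Lipschitz gradient of a convex function.

(iv) *Displacement convexity* [25]. The functional $D_{\rm KL}(\cdot\|\gamma)$ is convex along quadratic Wasserstein geodesics.

### A.1 The score matching minimizer

**Proof of Proposition 1.** Let $m_t(x)=\mathbb E[X\mid X+\sqrt tZ=x]$. Tweedie's formula $\nabla\log p_t(x)=(m_t(x)-x)/t$ gives
$$\mathcal J_{\rm SM}(h;\lambda)=\frac12\int_\epsilon^T\frac{\lambda(t)}{t^2}\,\|h(\cdot,t)-m_t\|_{L^2(p_t)}^2\,\mathrm dt .$$
Since $p_t$ has a positive density, the $L$-Lipschitz maps form a closed convex subset of $L^2(p_t)$. Let $h^\star_L(\cdot,t)$ be the unique point of this set nearest to $m_t$.

We have $|m_t|\le\sqrt D$. Projecting values onto the ball of radius $\sqrt D$ therefore increases neither the Lipschitz constant nor the distance to $m_t$. Uniqueness gives $|h_L^\star|\le\sqrt D$. If a rotation $g$ preserves $p$, then $g^{-1}h_L^\star(g\,\cdot,t)$ is also a nearest point, which proves equivariance.

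If $t_j\to t$, the maps $h_L^\star(\cdot,t_j)$ are precompact for locally uniform convergence. By dominated convergence every limit point is optimal at time $t$, and so equals $h_L^\star(\cdot,t)$. Hence $h_L^\star$ is jointly continuous and lies in $\mathcal B_L$. It uniquely minimizes the integrand at each $t$, which proves the remaining claims. ∎

### A.2 The lower bound

Set
$$M=2\sqrt{D/\epsilon},\qquad R=2M,\qquad \Lambda=\Big(\frac{k}{100R}\Big)^2 .$$
Then $\epsilon D/C\le\Lambda\le k$. For a function $\phi$ and a vector field $b$, define the averages over Haar probability measure
$$\langle\phi\rangle(z)=\int_{\mathbb T}\phi(\omega z)\,\mathrm d\omega,\qquad \bar b(z)=\int_{\mathbb T}\omega^{-1}b(\omega z)\,\mathrm d\omega .$$
The field $\bar b$ is $\mathbb T$-equivariant. Its supremum norm and Lipschitz constant are at most those of $b$.

We call a Borel set $E$ *$\alpha$-thin* if $\langle 1_E\rangle\le\alpha$ almost everywhere. We write $\nabla_o$ for the gradient along an orbit of $\mathbb T$, in the metric induced by $\mathbb R^D$.

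**Lemma 1.** *Fix $z=(u,y)$ with $|z|\le R$ and all $u_j\ne0$. The following hold on the orbit of $z$.*

*(a) If $\phi$ is real, locally Lipschitz and $G$-invariant, then $\langle\phi^2\rangle-\langle\phi\rangle^2\le\Lambda^{-1}\langle|\nabla_o\phi|^2\rangle$.*

*(b) If $\phi$ is also 1-Lipschitz, the fraction of the orbit on which $\phi\ge\langle\phi\rangle+x$ is at most $2e^{-x\sqrt\Lambda}$.*

*(c) If $b$ is $G$-equivariant and $2L$-Lipschitz, then $\langle|b-\bar b|^2\rangle\le4L^2D/\Lambda$.*

**Proof.** The character $\omega\mapsto\prod_j\omega_j^{\xi_j}$ is trivial on $G$ exactly when $\xi$ belongs to
$$G^\perp=\{\xi\in\mathbb Z^k:H\xi\equiv0\bmod k\}.$$
We claim that every nonzero $\xi\in G^\perp$ has $\|\xi\|_1\ge k/50$. Otherwise all entries of $H\xi$ are smaller than $k$ in absolute value, so $H\xi=0$ over the integers. Dividing $\xi$ by the greatest common divisor of its entries and reducing modulo 2 then contradicts (3).

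For any real or complex locally Lipschitz $\phi$, let $\hat\phi(\xi)$ be the Fourier coefficients of $\omega\mapsto\phi(\omega z)$. The orbit is a flat torus with radii $|u_j|$, so
$$\langle|\nabla_o\phi|^2\rangle=\sum_\xi|\hat\phi(\xi)|^2\sum_j\frac{\xi_j^2}{|u_j|^2}.$$
By Cauchy–Schwarz the inner sum is at least $\|\xi\|_1^2/|u|^2$. Therefore
$$\sum_{\|\xi\|_1\ge k/100}|\hat\phi(\xi)|^2\le\Lambda^{-1}\langle|\nabla_o\phi|^2\rangle. \tag{5}$$

(a) The coefficients of a $G$-invariant function are supported on $G^\perp$. Thus (5) covers all of them except the constant one.

(b) We may assume $\langle\phi\rangle=0$. Let $N(\tau)=\langle e^{\tau\phi}\rangle$. Applying (a) to $e^{\tau\phi/2}$ gives
$$\Big(1-\frac{\tau^2}{4\Lambda}\Big)N(\tau)\le N(\tau/2)^2 .$$
We iterate this inequality and use $N(\tau/2^j)^{2^j}\to1$ to obtain
$$N(\sqrt\Lambda)\le\prod_{j\ge0}(1-4^{-j-1})^{-2^j}\le e^{2/3}<2 .$$
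Markov's inequality gives the claim.

(c) For the $j$th complex component of $b$, equivariance restricts the frequencies to $\mathbf e_j+G^\perp$, where $\mathbf e_j$ is the $j$th unit vector. The term of frequency $\mathbf e_j$ is exactly $\bar b_j(\omega z)$. All other frequencies have $\ell_1$ norm at least $k/50-1\ge k/100$.

Each of the last $n$ components of $b$ is $G$-invariant, and its constant term is the corresponding component of $\bar b$. Now sum (5) over all components. Each of the $D$ real components of $b$ is $2L$-Lipschitz, so the total is at most $4L^2D/\Lambda$. ∎

The next lemma shows that a $G$-equivariant drift of size $\sqrt\Lambda/2$ cannot concentrate the process within orbits.

**Lemma 2.** *Let $v(z,r)$ be bounded, Borel and $\mathbb T$-equivariant. Let $f(z,r)$ be Borel and $G$-equivariant, with $|f|\le\frac12\sqrt\Lambda\,1_{\{|z|\le R\}}$. If $z_r$ solves (4) with $b=v+f$, then every $\alpha$-thin set $E$ satisfies*
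$$\mathbb P(z_r\in E)\le\sqrt{(1+\Lambda r)\,\alpha}.$$

**Proof.** First suppose that $v$ and $f$ are smooth and compactly supported. Let $\rho$ be the density of $z_r$, which is $G$-invariant. The ratio $w=\rho/\gamma$ solves
$$\partial_rw=\Delta w-(z+b)\cdot\nabla w+(z\cdot b-\nabla\!\cdot b)\,w,\qquad w|_{r=0}=1 .$$
By the Feynman–Kac formula, $w$ lies between two positive constants on $[0,\ell]$ and has bounded spatial derivatives. This justifies the differentiations and integrations by parts below.

Let $\bar\rho=\langle\rho\rangle$. Averaging the Fokker–Planck equation of $\rho$ over $\mathbb T$ shows that $\bar\rho$ solves the same equation with $f$ replaced by
$$f'(z,r)=\frac1{\bar\rho(z)}\int_{\mathbb T}\rho(\omega z)\,\omega^{-1}f(\omega z,r)\,\mathrm d\omega .$$
This field obeys the same pointwise bound as $f$. Hence $|f-f'|^2\le\Lambda1_{\{|z|\le R\}}$.

Put $\psi=\rho/\bar\rho$. The two Fokker–Planck equations give
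$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dr}\int\psi^2\bar\rho
&=\int\big(2\psi\,\partial_r\rho-\psi^2\,\partial_r\bar\rho\big)\\
&=-2\int|\nabla\psi|^2\bar\rho+2\int\psi\,(f-f')\cdot\nabla\psi\;\bar\rho\\
&\le-\int|\nabla\psi|^2\bar\rho+\Lambda\int_{|z|\le R}\psi^2\bar\rho .
\end{aligned}
$$
The function $\psi$ is $G$-invariant with $\langle\psi\rangle=1$, and $\bar\rho$ is constant on orbits. Lemma 1(a) therefore yields
$$\int|\nabla\psi|^2\bar\rho\ge\Lambda\int_{|z|\le R}(\psi^2-1)\,\bar\rho .$$
So the derivative is at most $\Lambda$. Since $\psi=1$ at $r=0$, we obtain $\int\psi^2\bar\rho\le1+\Lambda r$. Finally, $\int_E\bar\rho=\int\langle1_E\rangle\bar\rho\le\alpha$, and Cauchy–Schwarz gives the stated bound on $\int_E\psi\bar\rho$.

In the general case, Girsanov's theorem gives a unique weak solution, and its marginals have densities. Mollify $v1_{\{|z|\le j\}}$ and $f1_{\{|z|\le R-1/j\}}$ in $(z,r)$, using a kernel of radius $1/j$ that is radial in $z$. The resulting smooth fields satisfy the hypotheses, and they converge boundedly and almost everywhere to $v$ and $f$. Apply (i) with $Q$ the original law and $P$ the mollified one. Dominated convergence and Pinsker's inequality show that the path laws converge in total variation, so the bound passes to the limit. ∎

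**Lemma 3.** *Let $A_0=\{(u,y):\min_\theta|u-a\,g(\theta)|\le3\sqrt k\}$. If $a$ exceeds a universal constant, then $A_0$ is $e^{-k}$-thin and $\mu(A_0)\ge1-e^{-k}$.*

**Proof.** By (ii), a standard Gaussian in $\mathbb R^{2k}$ has norm above $3\sqrt k$ with probability at most $e^{-(3-\sqrt2)^2k/2}\le e^{-k}$. This proves the second claim.

Round each entry of $\theta$ to a multiple of $1/\lceil3\pi a\rceil$. This moves each complex coordinate of $a\,g(\theta)$ by at most 1. The first factor of $A_0$ is therefore covered by at most $(11a)^{k/2}$ balls of radius $4\sqrt k$, whose centers $x$ satisfy $|x_j|=a$ for all $j$.

Fix such a center and any $u$, and let $\omega$ be uniform on $\mathbb T$. If $u_j\neq0$, the angle $\vartheta$ between $\omega_ju_j$ and $x_j$ is uniform on $[-\pi,\pi]$, and $|\omega_ju_j-x_j|\ge a|\vartheta|/\pi$. Hence
$$\mathbb E\,e^{-|\omega_ju_j-x_j|^2}\le1/a ,$$
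and this bound also holds when $u_j=0$. Independence and Markov's inequality give $\mathbb P(|\omega u-x|\le4\sqrt k)\le(e^{16}/a)^k$. Summing over the centers gives at most $(e^{16}\sqrt{11/a})^k\le e^{-k}$. ∎

**Proof of Theorem 1.** Take $c$ small enough that $1\le L\le c\epsilon\sqrt D$ implies
$$\Lambda/L\ge8\sqrt D\qquad\text{and}\qquad 1/\epsilon\le\sqrt D. \tag{6}$$
Then also $\ell\le D$. The field $b$ in (4) is $G$-equivariant, $2L$-Lipschitz and bounded by $M$. Put $f=b-\bar b$.

*The drift is close to its average outside a thin set.* Lemma 1(c) and (6) give
$$\langle|f|\rangle\le2L\sqrt{D/\Lambda}\le\sqrt\Lambda/4$$
for almost every $z$ with $|z|\le R$. The function $|f|$ is $G$-invariant and $4L$-Lipschitz. By Lemma 1(b), the set
$$E_r=\{z:|z|\le R,\ |f(z,r)|>\sqrt\Lambda/2\}$$
is $2e^{-\Lambda/(16L)}$-thin.

*A modified process avoids this set.* Let $S_r=E_r\cup\{|z|>R\}$. Define $\tilde b=\bar b$ on $S_r$ and $\tilde b=b$ elsewhere, and let $\tilde z$ solve (4) with $\tilde b$. Lemma 2 applies to the decomposition $\tilde b=\bar b+f1_{S_r^c}$.

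Solving the linear part of (4) expresses $\tilde z_r$ as a standard Gaussian vector plus $\int_0^re^{-(r-r')}\tilde b\,\mathrm dr'$. The integral has norm at most $M$. Since $R-M\ge2\sqrt D$, fact (ii) gives $\mathbb P(|\tilde z_r|>R)\le e^{-D/2}$. Together with Lemma 2,
$$\mathbb P(\tilde z_r\in S_r)\le e^{-D/2}+\sqrt{2(1+\Lambda\ell)}\,e^{-\Lambda/(32L)}\le CDe^{-\Lambda/(32L)} .$$

*The two processes are close.* We have $|b-\tilde b|\le2M1_{S_r}$. By (i), the path laws satisfy
$$D_{\rm KL}\big(\mathrm{Law}(\tilde z)\,\|\,\mathrm{Law}(z)\big)\le M^2\ell\cdot CDe^{-\Lambda/(32L)}\le CD^4e^{-\Lambda/(32L)} .$$
Pinsker's inequality and Lemmas 2 and 3 now give
$$\mathbb P(z_\ell\in A_0)\le\sqrt{1+\Lambda\ell}\;e^{-k/2}+CD^2e^{-\Lambda/(64L)}\le e^{-\Lambda/(128L)} .$$
The last step uses $\Lambda\le k$, (6), and the fact that $D$ is large.

Finally, the data processing inequality for the event $A_0$ gives
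$$\mathcal E(h)\ge\mu(A_0)\log\frac1{\mathbb P(z_\ell\in A_0)}-\log2\ge\frac{\Lambda}{256L}-\log2\ge\frac{\Lambda}{512L}.$$
Since $\Lambda\ge\epsilon D/C$, the theorem follows with $A=\sqrt\epsilon\,A_0$, after decreasing $c$ if necessary. ∎

**Proof of Corollary 1.** By Proposition 1, Theorem 1 applies to $h_L^\star$. For any $h\in\mathcal F_L$, the right side of (2) is at least its value at $h_L^\star$. That value is at least $\mathcal E(h_L^\star)$. ∎

**Proof of Corollary 2.** Put $h'(x,t)=|G|^{-1}\sum_{g\in G}g^{-1}h(gx,t)$. This denoiser lies in $\mathcal B_L$ and is $G$-equivariant, so Theorem 1 applies to it. Since $G$ preserves $p$, each of the denoisers being averaged has the same objective value as $h$. Convexity gives $\mathcal U(h';p)\le\mathcal U(h;p)$. ∎

### A.3 The upper bounds

**Proof of Theorem 2.** In this proof we assume $a\ge2$ and $\ell\ge3$, and the constants $C,C_1$ do not depend on $\kappa$.

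Let $\Phi$ be the standard Gaussian distribution function, and put
$$F(y)=g\big(\Phi(y_1),\dots,\Phi(y_{k/2})\big).$$
If $y$ is standard Gaussian, then $(\kappa F(y),0)\sim p$. Let $J(y)$ be the real Jacobian of $F$. The matrix $H$ has boundedly many ones in each row and column, and $\Phi',\Phi''$ are bounded. It follows that
$$\|J(y)\|_{\rm op}\le C,\qquad |(J(y)-J(y'))^{\mathsf T}\zeta|\le C\|\zeta\|_\infty|y-y'| . \tag{7}$$

For $0<x\le1$ define
$$v_x=2\int_0^xe^{-a^2(x^2-x'^2)}\,\mathrm dx'\le\min\Big(2,\frac2{a^2x}\Big).$$
Set $\tau_0=(1-v_1)/2\in[\frac14,\frac12]$ and $a'=ae^{1+\tau_0}\le5a$. We use the shifted time $\tau=r-(\ell-2-\tau_0)$.

*An exact reference process.* Write $\zeta=u-\tau a'F(y)$, and define
$$
b^0=\begin{cases}
(0,\ 0),&\tau<0,\\
\big((1+\tau)a'F(y),\ \tau a'J(y)^{\mathsf T}\zeta\big),&0\le\tau<1,\\
\big(0,\ (1-a^2(\tau-1))\,y\big),&1\le\tau<2,\\
(0,\ y),&2\le\tau\le2+\tau_0 .
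\end{cases}
$$
Let $y^*$ be the value of $y$ at $\tau=1$. Let $Q$ be the law of (4) with the field $b^0$ and, during the last stage only, the additional drift $(0,-e^{-a^2/2}y^*/\tau_0)$. We show that its final marginal is $\mu$.

At $\tau=0$ the law is $\gamma$. For $0\le\tau\le1$, consider the density $\rho_\tau(u,y)=\gamma(y)\gamma(\zeta)$. Direct differentiation gives
$$\partial_\tau\rho_\tau=-\nabla\cdot\big(\rho_\tau\,(a'F,0)\big),\qquad b^0-z=(a'F,0)+\nabla\log\rho_\tau .$$
Thus $\rho_\tau$ solves the Fokker–Planck equation of this stage. The drift is smooth with linear growth, so this equation has a unique probability solution [26, Chapter 9]. Hence $(\zeta,y)$ is standard Gaussian at each time in the stage.

After $\tau=1$, the coordinate $u$ is an Ornstein–Uhlenbeck process. It ends at $e^{-(1+\tau_0)}a'F(y^*)=aF(y^*)$ plus independent standard Gaussian noise.

At $\tau=1+x$ with $x\le1$, the seed $y$ equals $e^{-a^2x^2/2}y^*$ plus independent $\mathcal N(0,v_xI)$ noise. In the last stage the additional drift cancels the remaining multiple of $y^*$, and the noise variance grows to $v_1+2\tau_0=1$. The final seed is therefore standard Gaussian and independent of $u$. So the final law is exactly $\mu$.

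*The model.* Obtain $b^1$ from $b^0$ by clipping each real coordinate of $\zeta$ to $[-a,a]$. By (7), the field $b^1$ is $C_1a^2$-Lipschitz for a universal $C_1$. After enlarging $C_1$, we also have at each time under $Q$
$$|b^1|\le C_1a\,(\sqrt D+|Z'|), \tag{8}$$
where $Z'$ is a standard Gaussian vector of dimension at most $D$. To check (8), consider the three nonzero stages.

- For $0\le\tau<1$, take $Z'=\zeta$.
- For $\tau=1+x\in[1,2)$, the seed component of $b^1$ is a centered isotropic Gaussian. Its variance per coordinate is $(1-a^2x)^2(e^{-a^2x^2}+v_x)\le3+3a^2$.
- In the last stage, $y$ is a centered isotropic Gaussian with variance at most 2 per coordinate.

Let $b$ be the projection of $b^1$ onto the ball of radius $4C_1a\sqrt D$. It vanishes unless $t\le e^5\epsilon$. We now fix $\kappa$ so small that
$$C_1\kappa^2\le2\qquad\text{and}\qquad 2C_1\kappa\le e^{-5/2}.$$
Then $b$ is $(2/\epsilon)$-Lipschitz and $|b|\le2\sqrt{D/t}$. Its denoiser $h$ therefore lies in $\mathcal B_{1/\epsilon}$.

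*The error.* The drifts of $Q$ and of the model differ only during an interval of length at most $5/2$. The difference has three parts.

- Clipping $\zeta$ has mean square at most $Ca^2De^{-a^2/2}$, by (7) and the scalar Gaussian tail bound.
- The projection has mean square at most $C_1^2a^2\,\mathbb E(|Z'|-3\sqrt D)_+^2\le Ca^2e^{-2D}$, by (8) and (ii).
- The additional drift has mean square at most $16De^{-a^2}$.

Since $D\ge1/\epsilon\ge a^2$, fact (i) and data processing give
$$\mathcal E(h)\le Ca^2De^{-a^2/2}\le De^{-\kappa^2/(4\epsilon)}$$
once $\epsilon_0$ is small enough. ∎

**Proof of Theorem 3.** Put $\beta=2L-1\ge3$. Any $\beta$-Lipschitz total drift $b-z$ in (4) comes from an $L$-Lipschitz denoiser. Set
$$\delta=e^{-\beta\ell/4}=(\epsilon/T)^{\beta/8},\qquad K=\delta^{-3/2},\qquad \sigma^2=\frac{1-K^{-2}}{\beta},\qquad\eta^2=1-\sigma^2\ge\tfrac23 .$$

*A transport path.* Let $\nu$ be the law of $X/(\eta\sqrt\epsilon)+Z$. Convexity of the KL divergence gives
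$$D_{\rm KL}(\nu\|\gamma)\le\frac{\mathbb E|X|^2}{2\eta^2\epsilon}\le\frac{3D}{4\epsilon}.$$
The matrix $-\nabla^2\log\nu$ is $I$ minus a posterior covariance, so (iii) applies. Let $\Psi$ be the optimal map from $\nu$ to $\gamma$, and put $P=\mathrm{Id}-\Psi$. A 1-Lipschitz gradient of a convex function satisfies
$$(\Psi(x)-\Psi(x'))\cdot(P(x)-P(x'))\ge0 . \tag{9}$$

For $0<\tau\le1$, the map $\Psi_\tau=\Psi+\tau P$ is the gradient of a strongly convex function, and so is a bijection. By (9), the field $V_\tau=\tau P\circ\Psi_\tau^{-1}$ is 1-Lipschitz. It satisfies $\tau\,\partial_\tau\Psi_\tau=V_\tau\circ\Psi_\tau$.

Let $\nu_\delta$ be the image of $\nu$ under $\Psi_\delta$. Fact (iv) gives
$$D_{\rm KL}(\nu_\delta\|\gamma)\le\frac{3\delta D}{4\epsilon}. \tag{10}$$

*The model.* We specify the total drift in three stages.

1. For time $3\ell/8$, use $\alpha z$, with $\alpha\in[-1,\beta]$ chosen to make the law $\mathcal N(0,K^2\eta^2I)$. Such an $\alpha$ exists by continuity: the two endpoints give variances $1$ and at least $K^2$, while $1\le K^2\eta^2\le K^2$.

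2. For time $\ell/4$, use $K\eta\beta\,V_\tau(z/(K\eta))$. Here $\tau=\delta e^{\beta r'}$, and $r'$ is the time elapsed in this stage. The rescaled state $\zeta=z/(K\eta)$ starts from $\gamma$ and obeys
$$\mathrm d\zeta=\beta V_\tau(\zeta)\,\mathrm dr'+\frac{\sqrt2}{K\eta}\,\mathrm dW .$$

3. For time $3\ell/8$, use $-\beta z$. Given the final value $\zeta$ of stage 2, the output has law $\mathcal N(\eta\zeta,\sigma^2I)$.

Consider a reference process that starts stage 2 from $\nu_\delta$ and omits the noise in that stage. It carries $\Psi_\delta(x)$ to $\Psi_1(x)=x$. It therefore ends stage 2 with law $\nu$, and ends stage 3 with law $\mu$.

Start the noisy solution $\zeta$ and the noiseless solution $\zeta'$ from the same point. Itô's formula and Grönwall's inequality give, at the end of stage 2,
$$\mathbb E|\zeta-\zeta'|^2\le\frac{D(\delta^{-2}-1)}{\beta K^2\eta^2}.$$
Given this starting point, convexity bounds the KL divergence from the reference output to the model output by
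$$\frac{\eta^2}{2\sigma^2}\,\mathbb E|\zeta-\zeta'|^2\le\frac D2\cdot\frac{\delta^{-2}-1}{\delta^{-3}-1}\le\frac{\delta D}2 .$$
The chain rule and (10) now give $\mathcal E(h)\le3\delta D/(4\epsilon)+\delta D/2\le2\delta D/\epsilon$.

*The converse.* Let $h\in\mathcal F_L$. The total drift in (4) has one-sided Lipschitz constant $\beta$. By Grönwall's inequality and Cauchy–Schwarz, $z_\ell$ is a Lipschitz function of $(z_0,W)$ in the Cameron–Martin norm. The square of its Lipschitz constant is at most
$$e^{2\beta\ell}+\frac{e^{2\beta\ell}-1}{\beta}\le2(T/\epsilon)^\beta .$$

Let $S(z)=D^{-1/2}\sum_jz_j$. Replacing $S$ by $-S$ if necessary, assume $\mathbb ES(z_\ell)\le0$. By (ii), the event $\{S\ge\sqrt{D/\epsilon}\}$ has model probability at most $\exp\big(-\frac D{4\epsilon}(\epsilon/T)^\beta\big)$. For the two-point distribution, this event has $\mu$-probability at least $1/4$. Data processing gives
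$$\mathcal E(h)\ge\frac D{16\epsilon}\Big(\frac\epsilon T\Big)^\beta-\log2 .\qquad ∎$$
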